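# Online Learning of Bilinear Models without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification with the hinge loss when every parameter matrix used by the learner must have rank 1, or more generally rank at most $r$. The regret bound of Wu & Sun (2015) for this problem needs a margin large enough to force a singular value gap, and it grows polynomially with the dimension. We give a randomized algorithm that needs neither a margin nor a gap. For binary labels and bounded norms, it reaches average regret $\epsilon$ in dimension $d$ after $O(\epsilon^{-2}\log d+\epsilon^{-4})$ rounds, in time $2^{O(1/\epsilon^2)}\mathrm{poly}(d)$. If a bilinear model separates the data with any margin $\gamma>0$, it makes $O(\gamma^{-2}\log(dN))$ expected mistakes in $N$ rounds, in time $(dN)^{O(1/\gamma^2)}$. We prove a matching mistake lower bound over a wide range of parameters. Under Gap-ETH, both running time exponents are optimal up to constant factors.

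## 1. Introduction

A bilinear classifier scores a feature matrix $\Phi\in\mathbb R^{m\times n}$ by $\alpha^\top\Phi\beta$. Its loss is convex in $W=\alpha\beta^\top$, but the set of such $W$ is not convex. Wu & Sun (2015, Corollary 6) analyzed an online learner that follows the leading singular vectors of the accumulated features. With step size $C$ and $l=\min\{m,n\}$, its average regret against $U$ is at most

$$
\frac{\|U\|_{\mathrm F}^2}{2CN}+2Cl^2M_1^2\,\frac{\gamma}{2\gamma-M_2}. \tag{1}
$$

Here $M_1$ bounds the top singular value of every feature difference, and $M_2$ bounds the sum of the top two. The data must be separable with trace norm margin $\gamma>M_2/2$. No margin can exceed $M_2$, so the assumption asks for more than half of the largest conceivable margin.

We remove this assumption and keep the hard rank constraint. Our learner maintains full rank matrices internally and creates the spectral gap that it needs. Whenever a second eigenvalue is large, it penalizes a direction selected with the help of a random walk. A potential function shows that, on average, these penalties harm no low rank comparator. The results are as follows.

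- **Arbitrary data.** We obtain an online approximation scheme against adaptive adversaries, with logarithmic dependence of the regret on the dimension (Proposition 4, the main result). For a fixed label set, the average regret tends to zero in polynomial time.
- **Any margin.** The number of mistakes is at most $1+\epsilon$ times the best hinge loss, plus a logarithmic term (Proposition 5).
- **The setting of (1).** A deterministic learner makes at most 11 mistakes, so (1) can be replaced by $12/N$. The threshold $M_2/2$ is sharp for deterministic learners (Proposition 6).
- **Lower bounds.** For rank 1 and binary labels, we match the mistake bound unconditionally (Proposition 7), and both running times under Gap-ETH (Proposition 8).

## 2. Related Work

If the rank constraint is relaxed to a trace norm constraint, matrix multiplicative weights and mirror descent have average regret $O(\sqrt{\log d/N})$ (Tsuda et al., 2005; Kakade et al., 2012; Aaronson et al., 2018). Their iterates generally have high rank. For linear losses, one can play any random rank 1 matrix with the right mean, and fast algorithms are known (Allen-Zhu & Li, 2017; Carmon et al., 2019; Buzaglo et al., 2026). This approach fails for the hinge loss, as Section 3.3 illustrates.

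For nonlinear losses, one can keep the rank constraint by running exponential weights on a net (Lu et al., 2021), at a cost exponential in the dimension. Gogate et al. (2026) refine this approach for weighted low rank approximation, still with exponential cost, and prove hardness at inverse polynomial accuracy. General results on randomized proper learning (Rakhlin et al., 2015; Hanneke et al., 2021; Chase & Mehalel, 2026) concern regret and mistakes rather than running time. To our knowledge, no earlier polynomial time rank 1 learner has vanishing hinge regret on arbitrary data of bounded spectral norm. Diakonikolas et al. (2019) obtain a similar time–accuracy tradeoff for batch learning of margin halfspaces, where the nonconvexity lies in the loss.

Several ingredients are borrowed. The matrix update and its Golden–Thompson analysis are due to Tsuda et al. (2005). Rounding by random signs appears in Nemirovski et al. (1999). Modifying a relaxation until it can be rounded is the idea behind conditioning and reweighting (Barak et al., 2011; 2017) and stochastic localization (Eldan, 2020). Weighting branching copies of a learner follows Ben-David et al. (2009) and Hanneke et al. (2021). We also use restarts (Herbster & Warmuth, 1998), resampling (Aldous & Vazirani, 1994), and the perceptron's comparison of a norm with an inner product (Novikoff, 1962). The new ingredient is the procedure of Section 4.2 together with its potential.

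## 3. The Model

### 3.1. Notations

We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values, $\|A\|_2$ for the spectral norm, $\|A\|_{\mathbf s(1)}$ for the trace norm, and $\langle A,A'\rangle=\mathrm{Tr}(A^\top A')$. Vector norms are Euclidean, and $E_{ij}$ is a matrix unit. A *density matrix* is a symmetric positive definite matrix of trace 1. The symbols $\chi,\chi_1,\chi_2,\dots$ denote independent uniform signs.

Upper bounds on time count arithmetic operations, with a $d\times d$ eigendecomposition or matrix function costing $\mathrm{poly}(d)$.

### 3.2. The Bilinear Model

Let $\Phi(x,y)\in\mathbb R^{m\times n}$ be a feature map with $K\ge2$ labels. In round $t\le N$, the learner chooses $W_t$ and then sees an example $(x^t,y^t)$. The example may depend on everything in earlier rounds, but not on the learner's random bits in round $t$. Put $\Delta\Phi^{t,y}=\Phi(x^t,y^t)-\Phi(x^t,y)$. Our only assumption on the data is $\|\Delta\Phi^{t,y}\|_2\le M$. The loss is

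$$
L_t(W)=\max_{y\ne y^t}\,[1-\langle W,\Delta\Phi^{t,y}\rangle]_+ .
$$

Round $t$ is a *mistake* if $L_t(W_t)\ge1$, so ties count as mistakes. Let $\mathcal M_N$ be the number of mistakes. Define

$$
\Omega=\{W:\operatorname{rank}W\le r,\ \|W\|_{\mathbf s(1)}\le B\},\qquad
L^*=\min_{U\in\Omega}\sum_{t=1}^NL_t(U),
$$

and let $R_N=\frac1N\big(\sum_tL_t(W_t)-L^*\big)$. The bilinear model is the case $r=1$, where the trace norm equals the Frobenius norm. The learner knows $B$, $M$ and $N$. Set

$$
d=r(m+n),\qquad \kappa=BM,
$$

and assume $\kappa\ge1$, enlarging $M$ if needed. If a rank $r$ matrix of unit trace norm has margin $\gamma$, then $B=1/\gamma$ gives $L^*=0$ and $\kappa=M/\gamma$.

Wu & Sun evaluate the losses of both learner and comparator at the learner's predicted label, so correct rounds add nothing to their regret. Scaling $W_t$ to trace norm at most $\tau/M$ does not change predictions. After this scaling, their regret is at most $(1+\tau)\mathcal M_N/N$ against every $U$. Mistake bounds can therefore be compared directly with (1).

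We represent $\Omega$ by unit vectors $z=(a_1,b_1,\dots,a_r,b_r)\in\mathbb R^d$. Let

$$
\mathcal S(A)=B\,I_r\otimes\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},
$$

and define the linear map $\mathcal W$ by $\langle\mathcal W(X),A\rangle=\langle X,\mathcal S(A)\rangle$. Then $\|\mathcal S(\Delta\Phi^{t,y})\|_2\le\kappa$ and $\mathcal W(zz^\top)=2B\sum_ia_ib_i^\top$. Moreover,

$$
\Omega=\{\mathcal W(zz^\top):\|z\|=1\}. \tag{2}
$$

One inclusion follows from $2\sum_i\|a_i\|\|b_i\|\le1$. For the other, write a nonzero $U\in\Omega$ in its SVD $\sum_i\sigma_iu_iv_i^\top$. Take $a_i=c\sqrt{\sigma_i/(2B)}\,u_i$ and $b_i=c^{-1}\sqrt{\sigma_i/(2B)}\,v_i$, with $c\ge1$ chosen to make $\|z\|=1$. For $U=0$, take all $b_i=0$.

### 3.3. An Example

Let $m=n=B=2$ and $r=1$, with feature differences $E_{11}$, $E_{22}$ and $E_{11}+E_{12}$. The all-ones matrix lies in $\Omega$ and has zero loss. The best margin is $1/2$ and $M_2=\sqrt2$, so (1) does not apply.

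The identity matrix also has zero loss, and a convex learner may settle on it. Suppose that a random $W\in\Omega$ has mean $I$ and zero loss. Its trace must be 2 almost surely, so $W=2uu^\top$ with $\|u\|=1$. The three examples then force $W$ to be the all-ones matrix, a contradiction. Thus no unbiased rounding of $I$ has zero loss, and the relaxed matrix must be changed before it is rounded.

## 4. Online Learning under the Rank Constraint

### 4.1. The Algorithm

For a density matrix $X$ and a symmetric $H$, define

$$
\mathcal U(X,H)=\frac{\exp(\log X-H)}{\mathrm{Tr}\exp(\log X-H)}.
$$

The Golden–Thompson inequality says that $\mathrm{Tr}\,e^{H_1+H_2}\le\mathrm{Tr}(e^{H_1}e^{H_2})$ for symmetric $H_1,H_2$. For every unit vector $z$, it gives

$$
z^\top\log\mathcal U(X,H)\,z\ \ge\ z^\top(\log X)z-z^\top Hz-\ln\mathrm{Tr}(Xe^{-H}). \tag{3}
$$

A *state* is a pair $s=(X,\mu)$ of a $d\times d$ density matrix and a vector in $\mathbb R^d$. The initial state is $s_0=(I/d,0)$. The algorithm has parameters $\delta\in(0,1]$, $\eta\in(0,\frac1{2\kappa}]$ and $\Lambda\ge1$. From these we set

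$$
\theta=4\kappa^2\eta,\quad \lambda=\Lambda\eta,\quad \rho=\frac1{N+1},\quad
\Gamma=d^\Lambda e^{2/\delta},\quad P=\lceil2C_0^2d^2\Gamma^2(N+1)^6\rceil ,
$$

where $C_0$ is the absolute constant in (7) below. The subroutine Sharpen either fails or returns a state with $\sigma_2(X)\le\delta$.

**Algorithm 1.** Let $\nu_1$ be the point mass at $s_0$. For $t=1,\dots,N$:

1. Take $s_0$ with probability $\rho$, and otherwise draw a state from $\nu_t$. Run Sharpen on it. Repeat independently until $P$ runs have succeeded. Call their outputs $s_i=(X_i,\mu_i)$.
2. Choose $i$ uniformly and put $\hat X_t=X_i$, with eigendecomposition $\sum_j\sigma_jv_jv_j^\top$. Play $W_t=\mathcal W(\zeta\zeta^\top)$, where $\zeta=\sum_j\chi_j\sqrt{\sigma_j}\,v_j$.
3. Receive the example. For each $i$, let $\ell_i=[L_t(\mathcal W(X_i))-\theta]_+$. If $\ell_i=0$, set $G_i=0$. Otherwise set $G_i=I-\mathcal S(\Delta\Phi^{t,y})$, where $y$ attains the maximum in $L_t(\mathcal W(X_i))$.
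4. Let $\nu_{t+1}$ give the state $s_i'=(\mathcal U(X_i,\eta G_i),\mu_i)$ probability proportional to $e^{-\lambda\ell_i}$.

Since $\|\zeta\|^2=\mathrm{Tr}\,\hat X_t=1$, every $W_t$ lies in $\Omega$ by (2).

### 4.2. Reducing the Second Eigenvalue

If $\sigma_2(X)>\delta$, the plane of the top two eigenvectors contains a direction orthogonal to the comparator $z$. Penalizing that direction would move $X$ toward $zz^\top$. As $z$ is unknown, we use $\mu$ in its place and then move $\mu$ at random.

**Algorithm 2 (Sharpen).** On input $(X,\mu)$, repeat the following while $\sigma_2(X)>\delta$:

1. With probability $1-e^{-\delta/8}$, stop and fail.
2. By a fixed rule, choose a unit vector $w\perp\mu$ in the span of the top two eigenvectors of $X$.
3. Set $X\leftarrow\mathcal U(X,ww^\top/\Lambda)$ and $\mu\leftarrow\mu+\chi w$, with a fresh sign $\chi$.

When the loop ends, return $(X,\mu)$.

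For a unit vector $z$, define the potential

$$
\psi_z(X,\mu)=\exp\Big(\Lambda z^\top(\log X)z+2\langle\mu,z\rangle-\frac\delta2\|\mu\|^2\Big).
$$

Since $\log X\preceq0$ and $2x-\delta x^2/2\le2/\delta$,

$$
\psi_z(s_0)=d^{-\Lambda},\qquad 0<\psi_z\le e^{2/\delta}. \tag{4}
$$

**Proposition 1.** *Sharpen makes $O(1/\delta)$ passes in expectation. For every input $s$ and every unit vector $z$,*

$$
\mathbb E\big[\psi_z(\mathrm{output})\,\mathbb I(\mathrm{success})\big]\ge\psi_z(s).
$$

*Proof.* The first claim follows from step 1. Consider a pass that does not fail. We have $w^\top Xw>\delta$ and $1-e^{-1/\Lambda}\ge(1-e^{-1})/\Lambda\ge5/(8\Lambda)$. Hence

$$
\mathrm{Tr}\big(Xe^{-ww^\top/\Lambda}\big)=1-(1-e^{-1/\Lambda})\,w^\top Xw\le e^{-5\delta/(8\Lambda)}.
$$

Also $\|\mu+\chi w\|^2=\|\mu\|^2+1$. Put $c=\langle w,z\rangle\in[-1,1]$. By (3), the pass multiplies $\psi_z$ by at least

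$$
\exp\big(-c^2+\tfrac58\delta+2\chi c-\tfrac12\delta\big).
$$

The mean of this factor is $e^{\delta/8}e^{-c^2}\cosh(2c)$. It is at least $e^{\delta/8}$, because $\cosh(2c)\ge1+2c^2\ge e^{c^2}$ for $|c|\le1$.

A pass avoids failure with probability $e^{-\delta/8}$. So $\psi_z$, set to zero on failure and frozen on return, is a submartingale. It is bounded by (4), and the procedure stops almost surely. Bounded convergence gives the claim. □

When $w$ is a poor guess, the matrix part of the potential loses a factor $e^{-c^2}$, and the random step of $\mu$ recovers it. This holds for all comparators at once.

## 5. Analyses

We first show that a small second eigenvalue makes rounding accurate.

**Proposition 2.** *In Algorithm 1, $L_t(W_t)\le L_t(\mathcal W(\hat X_t))+\Xi_t$ for a random variable $\Xi_t\ge0$ satisfying*

$$
\mathbb E\,\Xi_t\le\kappa\sqrt{32\delta\ln K},\qquad
\Pr(\Xi_t\ge x)\le Ke^{-x^2/(32\kappa^2\delta)}\quad(x>0).
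$$

See Section 7.1 for the proof. Next we bound the loss before rounding. Let

$$
\hat\ell_t=[L_t(\mathcal W(\hat X_t))-\theta]_+\in[0,2\kappa],\qquad \phi(x)=\frac{1-e^{-\lambda x}}\lambda .
$$

The function $\phi$ is increasing, and $x-\lambda x^2/2\le\phi(x)\le1/\lambda$ for $x\ge0$.

**Proposition 3.** *Algorithm 1 runs in expected time $\mathrm{poly}(d,N,K,\Gamma)$, and*

$$
\mathbb E\sum_{t=1}^N\phi(\hat\ell_t)\le\mathbb EL^*+\frac{\Lambda\ln d+2/\delta+2}{\lambda}.
$$

This is proved in Section 7.2. The main bounds follow by choosing parameters.

**Proposition 4 (Regret).** *For every rank $r$ and every $\epsilon\in(0,1]$, Algorithm 1 can be tuned so that, against every adversary,*

$$
\mathbb ER_N\le\kappa\left(\epsilon+5\sqrt{\frac{\ln d+2+64\epsilon^{-2}\ln K}{N}}\right).
$$

*Its expected running time is $K^{O(1/\epsilon^2)}\mathrm{poly}(d,N)$.*

*Proof.* Take $\Lambda=1$ and $\delta=\epsilon^2/(32\ln K)$, so that $\Gamma=dK^{64/\epsilon^2}$. Let $D=\ln d+2/\delta+2$. If $D>N$, the bound holds for any $\eta$, since losses are at most $2\kappa$. Otherwise take $\eta=\sqrt{D/N}/(2\kappa)$. Then $\lambda=\eta$, and

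$$
L_t(W_t)\le\hat\ell_t+\theta+\Xi_t\le\phi(\hat\ell_t)+6\kappa^2\eta+\Xi_t .
$$

Propositions 2 and 3 give $\mathbb ER_N\le D/(\eta N)+6\kappa^2\eta+\kappa\epsilon=\kappa(\epsilon+5\sqrt{D/N})$. □

For fixed $K$, the choice $\epsilon^{-2}=\lceil\ln(dN)\rceil$ gives a polynomial time learner with

$$
\mathbb ER_N=O\left(\frac{\kappa}{\sqrt{\ln(dN)}}+\kappa\sqrt{\frac{\ln(dN)}N}\right). \tag{5}
$$

The first term decays slowly, but Section 6 shows that this is unavoidable under Gap-ETH. A much faster rate is possible if we allow a factor $1+\epsilon$ on the comparator's loss.

**Proposition 5 (Mistakes and relative loss).** *Let $\epsilon\in(0,1]$. Each of the following bounds is achieved in expected time $(dNK)^{O(\kappa^2/\epsilon^2)}$.*

*(a)* $\ \mathbb E\mathcal M_N\le(1+\epsilon)\,\mathbb EL^*+O\big(\kappa^2\epsilon^{-3}\ln(dNK)\big)$.

*(b) The rescaled matrices $W_t'=W_t/(1-\epsilon/4)$, which still have rank at most $r$, satisfy*

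$$
\mathbb E\sum_tL_t(W_t')\le(1+\epsilon)\,\mathbb EL^*+O\big(\kappa^3\epsilon^{-3}\ln(dNK)\big).
$$

*Proof.* Take $\eta=\epsilon/(32\kappa^2)$, so that $\theta=\epsilon/8$, and take $\delta=\theta^2/(32\kappa^2\ln(NK))$. Call a round exceptional if $\Xi_t\ge\theta$. By Proposition 2, the expected number of exceptional rounds is at most 1.

For (a), let $\Lambda=16\kappa^2$, so $\lambda=\epsilon/2$. A mistake in a round that is not exceptional has $\hat\ell_t\ge1-\epsilon/4$. Then $\phi(\hat\ell_t)\ge1-\epsilon/2\ge1/(1+\epsilon)$. Apply Proposition 3.

For (b), let $\Lambda=8\kappa$, so $\lambda=\epsilon/(4\kappa)$ and $\phi(\hat\ell_t)\ge(1-\epsilon/4)\hat\ell_t$. In a round that is not exceptional,

$$
L_t(W'_t)=\frac{[L_t(W_t)-2\theta]_+}{1-2\theta}\le\frac{\hat\ell_t}{1-\epsilon/4}\le(1+\epsilon)\phi(\hat\ell_t).
$$

An exceptional round costs at most $3\kappa$. Apply Proposition 3 again.

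In both cases $\ln\Gamma=O(\kappa^2\epsilon^{-2}\ln(dNK))$, which gives the running time. □

In particular, a rank $r$ separator with any margin $\gamma>0$ yields $O((M/\gamma)^2\ln(dNK))$ expected mistakes. The next result explains the role of the condition $\gamma>M_2/2$ in (1). It is the point at which randomization stops being necessary.

**Proposition 6.** *Suppose that all feature differences $A=\Delta\Phi^{t,y}$, $y\ne y^t$, satisfy $\sigma_1(A)+\sigma_2(A)\le M_2$ and $\langle\tilde W,A\rangle\ge\gamma$, for some $\tilde W$ of unit trace norm.*

*(a) If $\gamma>M_2/2$, a deterministic rank 1 learner makes at most 11 mistakes. Its regret in the sense of Wu & Sun is at most $12/N$ against every $U$. The hypotheses are needed only for the labels predicted in mistake rounds.*

*(b) Let $M_2=2$, $0<\gamma<1$ and $m=n\ge3$. Every deterministic rank 1 learner can be forced to err in all $N$ rounds whenever $N<\frac12e^{(1-\gamma)n/2}$, even with $\tilde W$ of rank 1.*

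The proof is in Section 7.3.

## 6. Lower Bounds

In this section $r=1$ and $K=2$, so an example is a single difference matrix $A_t$. A *rank 1 learner* may be randomized and may play any matrix of rank at most 1, with no bound on its norm. The first result puts no limit on computation.

**Proposition 7.** *There are constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $N\ge\kappa^8$ and $m,n\ge\kappa^2\ln N$. Against every rank 1 learner, some adversary ensures $L^*=0$ and $\mathbb E\mathcal M_N\ge c\kappa^2\ln N$.*

The proof is in Section 7.4. If also $d\le N^{O(1)}$, Propositions 5 and 7 show that the optimal mistake bound is $\Theta(\kappa^2\ln N)$. Without the rank constraint, matrix multiplicative weights makes $O(\kappa^2\ln d)$ mistakes. So the constraint has a cost even with unlimited computation.

For running time we assume randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017). It asserts that there are constants $c_0,\varsigma>0$ such that no bounded-error algorithm with time $O(2^{c_0k})$ distinguishes satisfiable 3-CNF formulas with $k$ clauses from those in which every assignment violates at least $\varsigma k$ clauses. By the linear-size reduction of Papadimitriou & Yannakakis (1991), we may assume that each variable occurs $O(1)$ times.

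**Proposition 8.** *Under randomized Gap-ETH, there are constants $c,\kappa_0>0$ such that the following hold, even for i.i.d. examples.*

*(a) Let $\kappa=\kappa_0$. No rank 1 learner attains $\mathbb ER_N\le\epsilon$ in dimension $d=O(1/\epsilon^2)$ and total expected time $2^{c/\epsilon^2}$ for all small $\epsilon$, even if it may choose $N$.*

*(b) Fix any $\kappa\ge\kappa_0$. No rank 1 learner with total expected time $\mathrm{poly}(d)N^{c\kappa^2}$ guarantees $\mathbb E\mathcal M_N\le\mathrm{poly}(d)\sqrt N$ whenever $L^*=0$.*

The proof is in Section 7.5. Taking $N=\lceil2^{c'/\epsilon^2}\rceil$ in (a), with a small constant $c'$, shows that no polynomial time rank 1 learner has regret $o(1/\sqrt{\ln N})+\mathrm{poly}(d)N^{-\Omega(1)}$. In this sense the first term of (5) is optimal.

## 7. Proofs

### 7.1. The Proof of Proposition 2

Condition on the example and on $\hat X_t=\sum_j\sigma_jv_jv_j^\top$. The signs in $\zeta$ remain independent and uniform. Fix a symmetric $S$ with $\|S\|_2\le\kappa$, and put $\xi=\zeta^\top S\zeta-\langle S,\hat X_t\rangle$.

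We use the standard decoupling argument. For $J\subseteq\{1,\dots,d\}$, let $\zeta_J=\sum_{j\in J}\chi_j\sqrt{\sigma_j}v_j$. Averaging over uniform $J$,

$$
\xi=\sum_{i\ne j}\chi_i\chi_j\sqrt{\sigma_i\sigma_j}\,v_i^\top Sv_j=4\,\mathbb E_J\big[\zeta_J^\top S\zeta_{J^c}\big].
$$

Fix $J$. Since $S$ is symmetric, we may exchange $J$ and $J^c$ and assume $1\in J$. Given $\zeta_J$, the quantity $\zeta_J^\top S\zeta_{J^c}$ is a weighted sum of independent signs. Its squared coefficients add up to

$$
\sum_{j\notin J}\sigma_j\langle v_j,S\zeta_J\rangle^2\le\delta\|S\zeta_J\|^2\le\delta\kappa^2 .
$$

Jensen's inequality and $\cosh x\le e^{x^2/2}$ now give

$$
\mathbb Ee^{u\xi}\le e^{8u^2\kappa^2\delta}\qquad(u\in\mathbb R). \tag{6}
$$

Let $\xi_y$ be this variable for $S=-\mathcal S(\Delta\Phi^{t,y})$, and let $\Xi_t=\max_y\xi_y$. The maximum is over all $K$ labels and includes $\xi_{y^t}=0$. Then $L_t(W_t)\le L_t(\mathcal W(\hat X_t))+\Xi_t$.

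The tail bound follows from (6), Chernoff's bound and a union bound. Also, (6) gives $\mathbb E\,\Xi_t\le(\ln K)/u+8u\kappa^2\delta$ for every $u>0$. Optimizing $u$ proves the remaining claim. □

### 7.2. The Proof of Proposition 3

Write $\Psi_t(z)=\mathbb E_{s\sim\nu_t}\psi_z(s)$.

**Sharpening.** Condition on the rounds before $t$. Let $p_t$ be the success probability of one trial in step 1, and let $\pi_t$ be the law of its output given success. By Proposition 1, for every unit $z$,

$$
p_t\,\mathbb E_{\pi_t}\psi_z\ge(1-\rho)\Psi_t(z)+\rho d^{-\Lambda}.
$$

Together with (4), this gives $p_t\ge\rho/\Gamma$. By Wald's identity, step 1 uses $O(P\Gamma/(\rho\delta))$ passes in expectation. The other steps cost $PK\,\mathrm{poly}(d)$. Since $1/\delta\le\Gamma$, the running time follows.

**Sampling.** The states $s_1,\dots,s_P$ are conditionally i.i.d. with law $\pi_t$. We use the following form of the VC theorem (Vershynin, 2018, Theorem 8.3.23). For a class of sets of VC dimension at most $v$, let $V$ be the largest absolute difference between a set's probability and its frequency in $P$ independent samples. Then

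$$
\mathbb EV\le C_0\sqrt{v/P}. \tag{7}
$$

The sets $\{s:\psi_z(s)>u\}$ are halfspaces in the coordinates $(\log X,\mu,\|\mu\|^2)$. Their VC dimension is therefore at most $d^2+d+2\le2d^2$. By Markov's inequality and the choice of $P$, we have $V\le\rho/\Gamma$ in round $t$, except with probability $N^{-2}$. Let $\mathcal E$ be the event that this holds in all rounds, so that $\Pr(\mathcal E^c)\le1/N$.

On $\mathcal E$, integrating over $u\in(0,e^{2/\delta})$ shows that the sample mean of each $\psi_z$ is within $\rho d^{-\Lambda}$ of $\mathbb E_{\pi_t}\psi_z$. Since $p_t\le1$,

$$
\frac1P\sum_i\psi_z(s_i)\ge(1-\rho)\Psi_t(z)\qquad\text{for all $t$ and all unit $z$}. \tag{8}
$$

**Updating.** Fix an outcome in $\mathcal E$. By (2), there is a unit $z$ such that $U=\mathcal W(zz^\top)$ attains $L^*$. In each round, $z^\top G_iz\le L_t(U)$.

If $\ell_i>0$, then $\langle G_i,X_i\rangle=\ell_i+\theta$ and $\|\eta G_i\|_2\le2\kappa\eta\le1$. Using $e^{-x}\le1-x+x^2$ on $[-1,1]$,

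$$
\mathrm{Tr}(X_ie^{-\eta G_i})\le1-\eta(\ell_i+\theta)+4\kappa^2\eta^2\le e^{-\eta\ell_i}.
$$

If $\ell_i=0$, the trace equals $1=e^{-\eta\ell_i}$. In both cases (3) gives $\psi_z(s_i')\ge\psi_z(s_i)\,e^{\lambda\ell_i-\lambda L_t(U)}$.

Put $\bar\phi_t=\frac1P\sum_i\phi(\ell_i)$. Then $\frac1P\sum_ie^{-\lambda\ell_i}=1-\lambda\bar\phi_t\le e^{-\lambda\bar\phi_t}$. With (8), we obtain

$$
\Psi_{t+1}(z)=\frac{\sum_ie^{-\lambda\ell_i}\psi_z(s_i')}{\sum_ie^{-\lambda\ell_i}}
\ge(1-\rho)\,e^{\lambda(\bar\phi_t-L_t(U))}\,\Psi_t(z).
$$

Multiply over $t$, and use (4) and $(1-\rho)^N\ge e^{-1}$. On $\mathcal E$ this yields

$$
\sum_t\bar\phi_t\le L^*+\frac{\ln\Gamma+1}\lambda .
$$

On $\mathcal E^c$ the sum is at most $N/\lambda$, which adds at most $1/\lambda$ to its expectation. Finally, the index in step 2 is uniform and independent of the example and of $s_1,\dots,s_P$. Hence $\mathbb E\phi(\hat\ell_t)=\mathbb E\bar\phi_t$. □

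### 7.3. The Proof of Proposition 6

**Part (a).** The learner keeps a unit vector $p=(a,b)\in\mathbb R^{m+n}$, initially arbitrary, and plays $ab^\top/(6M)$. At its $j$-th mistake, let $A_j$ be the difference matrix of the offending label, so that $a^\top A_jb\le0$. Put

$$
S_j=\begin{pmatrix}0&A_j\\A_j^\top&0\end{pmatrix},\qquad
\vartheta_j=\frac{\sigma_1(A_j)+\sigma_2(A_j)}2 ,
$$

with $\sigma_2=0$ if $l=1$. The hypotheses give $\sigma_2(A_j)<\vartheta_j<\gamma\le\sigma_1(A_j)$. So $S_j-\vartheta_jI$ has one positive eigenvalue, and all its other eigenvalues are negative. Let $e_j$ be its top unit eigenvector, signed so that $\langle e_j,e_1\rangle\ge0$. Then

$$
\mathcal K_j=\{q:\ q^\top S_jq\ge\vartheta_j\|q\|^2,\ \langle q,e_j\rangle\ge0\}
$$

is a closed convex second-order cone. After the first mistake, the learner sets $p=e_1$. After mistake $j\ge2$, it replaces $p$ by $p'=\Pi p/\|\Pi p\|$, where $\Pi$ is Euclidean projection onto $\mathcal K_j$.

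Consider the first $J$ mistakes. Let $A_0$ minimize the spectral norm over the convex hull of $A_1,\dots,A_J$. Both hypotheses pass to the hull, so $\sigma_1(A_0)\ge\gamma>\sigma_2(A_0)$. At a matrix with a simple top singular value, the spectral norm has gradient $uv^\top$, where $u,v$ are the top singular vectors (Watson, 1992). First-order optimality gives $u^\top A_jv\ge\gamma$ for all $j\le J$. Thus $z=(u,v)/\sqrt2$ satisfies $z^\top S_jz\ge\gamma$.

With $c_j=\langle z,e_j\rangle$, we have

$$
\vartheta_j<z^\top S_jz\le\sigma_1(A_j)c_j^2+\sigma_2(A_j)(1-c_j^2),
$$

so $c_j^2>1/2$. Choose the sign of $z$ so that $c_1>0$. Two vectors at angle less than $\pi/4$ from $z$ have positive inner product. Our choice of signs therefore makes every $c_j$ positive, and $z\in\mathcal K_j$ for all $j\le J$.

Projection onto a convex cone containing $z$ satisfies $\langle\Pi p,z\rangle\ge\langle p,z\rangle$. By induction this is positive, so $p'$ is well defined. Also $\|\Pi p\|=\cos\omega$, where $\omega$ is the angle between $p$ and $p'$. Since $p^\top S_jp\le0$,

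$$
\frac{\sigma_1(A_j)}2\le\vartheta_j\le\langle S_j,\,p'p'^\top-pp^\top\rangle\le2\sigma_1(A_j)\sin\omega .
$$

Hence $\sin\omega\ge1/4$ and $\langle p',z\rangle^2\ge\frac{16}{15}\langle p,z\rangle^2$. It follows that $1>\frac12(16/15)^{J-1}$. As $(16/15)^{11}>2$, we get $J\le11$. Each mistake costs at most $1+1/12$, which gives the regret bound.

**Part (b).** Write $W_t=\alpha_t\beta_t^\top$ with $\|\alpha_t\|=1$, and present $A_t=I-\alpha_t\alpha_t^\top$. Then $\langle W_t,A_t\rangle=0$ and $\sigma_1(A_t)+\sigma_2(A_t)=2$.

For a uniform unit vector $u\in\mathbb R^n$ and a fixed unit vector $\alpha$, we have (Ball, 1997, Lemma 2.2)

$$
\Pr(\langle u,\alpha\rangle\ge x)\le e^{-nx^2/2}\qquad(0\le x<1). \tag{9}
$$

By a union bound, some $u$ has $\langle u,\alpha_t\rangle^2\le1-\gamma$ for all $t\le N$. Then $\tilde W=uu^\top$ has margin $\gamma$. □

### 7.4. The Proof of Proposition 7

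Both remaining proofs encode bi-affine functions as examples. Index rows and columns from 0, and fix an integer $k\geq1$. A rank 1 matrix with $W_{00}\ne0$ can be written as

$$
W=W_{00}\begin{pmatrix}1\\a/\sqrt k\end{pmatrix}\begin{pmatrix}1\\b/\sqrt k\end{pmatrix}^{\!\top}.
$$

For $q(a,b)=q_0+\langle u,a\rangle+\langle v,b\rangle+a^\top Qb$, define

$$
A[q]=\begin{pmatrix}q_0&\sqrt k\,v^\top\\ \sqrt k\,u&kQ\end{pmatrix},
\qquad\text{so that}\qquad \langle W,A[q]\rangle=W_{00}\,q(a,b). \tag{10}
$$

We say that $W$ *fails the test* $q$ if $\langle W,A[q]\rangle\le0$. Only the product $BM$ matters, since examples can be rescaled.

We force the learner to play $k$ copies of the elimination game for singletons, a standard obstacle to proper learning (see Hanneke et al., 2021).

**The tests.** Let $k=\lfloor(\kappa/400)^2\rfloor$, $h=\lfloor(\ln N)/14\rfloor$ and $\tau=1/100$. For large $\kappa_0$ we have $k\ge1$, $h\ge16$ and $N\ge k^2e^{7h}$. We use only the first $kh+1$ rows and columns, and split $a$ and $b$ into $k$ blocks $a_i,b_i\in\mathbb R^h$.

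Let $\mathcal N$ be a $\tau$-net of the unit sphere of $\mathbb R^h$ with $|\mathcal N|\le300^h$. Let $\mathcal C$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. By (9) and a volume bound, $e^{h/8}\le|\mathcal C|\le3^h$.

The adversary keeps nonempty sets $\mathcal C_i$, initially equal to $\mathcal C$. The *free tests* are

$$
1,\qquad \frac{\langle a,b\rangle}k-1+\tau,\qquad
\frac{1+\tau-\langle u,b_i\rangle}{\sqrt k},\qquad
\frac{\max_{c\in\mathcal C_i}\langle u,c\rangle+\tau-\langle u,a_i\rangle}{\sqrt k},
$$

for $i\le k$ and $u\in\mathcal N$. At any time there are at most $F=4k\cdot300^h$ of them. Block $i$ is *active* if $|\mathcal C_i|\ge2$. For an active block and $c\in\mathcal C_i$, the *removal test* is $(3/4-\langle c,b_i\rangle)/\sqrt k$. After presenting it, the adversary deletes $c$ from $\mathcal C_i$.

Every test has $\|A[q]\|_2\le2$. At the end of play, choose a remaining $c_i\in\mathcal C_i$ for each $i$. Let $U$ have $U_{00}=1$ and $a=b=(c_1,\dots,c_k)$. Its trace norm is 2, and every presented test has value at least $\tau/\sqrt k$ on it. So $\sqrt k\,U/\tau$ has zero loss. Since $400\sqrt k\le\kappa$, we have $L^*=0$.

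**A matrix that passes the free tests fails many removal tests.** Such a matrix has $W_{00}>0$. By the net property, $\|a_i\|,\|b_i\|\le\varrho:=(1+\tau)/(1-\tau)$. At least $3k/4$ blocks have $\langle a_i,b_i\rangle\ge0.8$, since otherwise

$$
\langle a,b\rangle/k\le0.2+0.75\varrho^2<1-\tau .
$$

In such a block, choose $u\in\mathcal N$ within $\tau$ of $b_i/\|b_i\|$. The last free test gives

$$
0.8\le\langle a_i,b_i\rangle\le\max_{c\in\mathcal C_i}\langle c,b_i\rangle+\varrho(2+\varrho)\tau .
$$

Hence $\langle c,b_i\rangle>3/4$ for some $c\in\mathcal C_i$.

**The adversary.** While at least $k/2$ blocks are active, the adversary considers the law of $W_t$ given the past. There are two cases.

- Suppose $W_t$ fails some free test with probability at least $1/2$. The adversary presents a free test that fails with probability at least $1/(2F)$.
- Otherwise, with probability at least $1/2$, $W_t$ fails removal tests in at least $k/4$ active blocks. So some active block $i$ has a removal test that fails with probability at least $1/(8|\mathcal C_i|)$. The adversary presents it.

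Once fewer than $k/2$ blocks are active, it presents the test $1$.

Now sum the conditional mistake probabilities along any play. If more than $k/2$ blocks become inactive, the sum is at least

$$
\frac k{16}\sum_{j=2}^{|\mathcal C|}\frac1j\ge\frac k{16}\Big(\frac h8-1\Big)\ge\frac{kh}{256}.
$$

Otherwise the first case occurs at least $N-k3^h$ times, and the sum is at least $(N-k3^h)/(2F)\ge kh$. Therefore $\mathbb E\mathcal M_N\ge kh/256=\Omega(\kappa^2\ln N)$. □

### 7.5. The Proof of Proposition 8

A weighted sum of independent signs $\Sigma$ with variance $v^2$ has $\mathbb E\Sigma^4\le3v^4$. The Paley–Zygmund inequality and symmetry give

$$
\Pr(\Sigma\le-v/2)\ge3/32. \tag{11}
$$

**Encoding a formula.** Take a formula with $k$ clauses and bounded occurrences. We may assume that each clause has three literals, by repeating literals. We may also assume that $k$ is a perfect square, by padding and decreasing $\varsigma$.

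Let $a,b\in\mathbb R^{4k}$ have a coordinate for each variable and each clause. For a literal on variable $i$, let $g(a)=1-a_i$ if the literal is positive, and $g(a)=a_i$ if it is negative. A clause $C$ with literal functions $g_1,g_2,g_3$ contributes four bi-affine functions:

$$
g_2(a)-g_2(b),\qquad g_3(a)-g_3(b),\qquad a_C-g_1(a)g_2(b),\qquad a_C\,g_3(b).
$$

Call all these functions $q_1,\dots,q_{4k}$.

Round $a$ by making variable $i$ true when $a_i\ge1/2$. If this violates clause $C$, one of its four functions has absolute value at least $1/16$. To see this, note that $g_1(a),g_2(a),g_3(a)\ge1/2$. If the first three functions are below $1/16$ in absolute value, then $g_2(b),g_3(b)\ge7/16$ and $a_C\ge5/32$. The fourth is then at least $35/512>1/16$.

Using (10), define the random matrix

$$
T=A\Big[\frac1k\sum_j\chi_jq_j\Big].
$$

Its corner entry is $O(1)$. Its $8k$ border entries are $O(1/\sqrt k)$. The remaining block has absolute row and column sums $O(1)$. Thus $1+\|T\|_2\le M$ for a constant $M$ and all choices of signs.

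A satisfying assignment gives a common zero $a=b\in\{0,1\}^{4k}$ of the $q_j$. The corresponding matrix $U$ with $U_{00}=1$ has trace norm at most 5 and satisfies $\langle U,T\rangle=0$.

Call $W$ *bad* if $W_{00}\le0$, or if its rounded assignment violates at least $\varsigma k$ clauses. In the second case, at least $\varsigma k$ of the $|q_j(a,b)|$ are at least $1/16$.

Our decision procedure runs the learner and accepts if some $W_t$ is not bad. It never accepts a negative instance. We will show that it accepts a satisfiable formula with probability at least $2/3$, in expected time $2^{O(ck)}\mathrm{poly}(k)$. Truncating at ten times this bound and repeating then contradicts Gap-ETH, provided $c$ is small.

**Part (a).** Take $\kappa_0\ge5M$, so that $U\in\Omega$. In each round, present $-E_{00}$ with probability $1/3$, and otherwise present $E_{00}+T$ with fresh signs. Let $f(W)$ be the expected loss. Then $f(U)=2/3$.

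For any $W$, put $\omega=1-W_{00}$ and $\xi=\langle W,T\rangle$. The variable $\xi$ is symmetric, so

$$
f(W)\ge\frac{2-\omega}3+\frac23\,\mathbb E[\omega-\xi]_+
=\frac23+\frac13\,\mathbb E|\omega-\xi|
=\frac23+\frac13\,\mathbb E\max\{|\omega|,|\xi|\}.
$$

In particular $f\ge2/3$ everywhere. Now let $W$ be bad. If $W_{00}\le1/2$, then $|\omega|\ge1/2$. Otherwise $\xi$ has standard deviation at least $\sqrt{\varsigma k}/(32k)$, and (11) applies. In both cases $f(W)\ge2/3+c_1/\sqrt k$ for a constant $c_1>0$. Hence

$$
\mathbb ER_N\ge\frac1N\sum_t\mathbb E\big[f(W_t)-f(U)\big]\ge\frac{c_1}{\sqrt k}\,\Pr(\text{all }W_t\text{ are bad}).
$$

Run the learner with $\epsilon=c_1/(3\sqrt k)$. The procedure accepts with probability at least $2/3$. Also $d=O(1/\epsilon^2)$ and $2^{c/\epsilon^2}=2^{O(ck)}$, as required.

**Part (b).** Let $\beta=5M/\kappa$, and present $\beta E_{00}+T$ with fresh signs in each round. The matrix $U/\beta$ lies in $\Omega$ and has zero loss.

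Put $J=\lceil2^{11}\beta^2k/\varsigma\rceil$. For large $\kappa_0$ and $k$, we have $J\le\varsigma k$. We claim that every bad $W$ errs with probability at least $p=\frac12(3/32)^J$.

If $W_{00}\le0$, the claim follows from the symmetry of $T$. Otherwise, form $J$ disjoint groups, each containing at least $\varsigma k/(2J)$ indices with $|q_j(a,b)|\ge1/16$. By (11) and independence, with probability at least $(3/32)^J$ the terms $\chi_jq_j(a,b)$ in these groups add up to at most

$$
-\frac J{32}\sqrt{\frac{\varsigma k}{2J}}\le-\beta k .
$$

Independently, the other terms have a nonpositive sum with probability at least $1/2$. On both events, $\langle W,\beta E_{00}+T\rangle\le0$ by (10). This proves the claim.

Take $N=\lceil p^{-3}\rceil$. For large $k$ we have $N=2^{\Theta(k/\kappa^2)}$, with implied constants independent of $\kappa$. Then

$$
\mathrm{poly}(k)\sqrt N\ge\mathbb E\mathcal M_N\ge N^{2/3}\,\Pr(\text{all }W_t\text{ are bad}).
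$$

So the procedure accepts with probability at least $2/3$ for large $k$. Its expected time is $\mathrm{poly}(k)N^{c\kappa^2}=2^{O(ck)}\mathrm{poly}(k)$. □

## 8. Conclusion

Bilinear models can be learned online on arbitrary bounded data, with the rank constraint respected in every round and no spectral gap assumed. For rank 1 and binary labels, our upper and lower bounds determine the mistake bound in the range of Section 6 and, under Gap-ETH, the exponents of the running time. These results concern what is possible in principle. The polynomial factors in Algorithm 1 are large, and its dependence on $K$ is exponential in the sentence length for sequential labelling. Reducing these costs is open, as is removing the term $\epsilon^{-2}\ln K$ under the square root in Proposition 4.
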